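# STRONG CONVERGENCE OF ANCHORED RESOLVENT SWEEPS TO A ZERO OF A SUM OF MONOTONE OPERATORS: THE CRITICAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern–Mann method for the split common null point problem when the resolvent parameters $\gamma_n$ tend to zero and a common null point need not exist. We assume instead that the sum of the operators has a zero; the summands are finitely many maximal monotone operators composed with bounded linear maps. Suppose that $\{\gamma_n\}$ has bounded variation and that the usual step-size bound and the usual divergence condition on the anchor weights $\alpha_n$ hold. If $\alpha_n/\gamma_n^2$ has a positive finite limit, then the iterates converge strongly to a zero of the sum, which we identify. Only one vector is updated, and the sum need not be maximal. This scaling is necessary: if the ratio tends to $0$ or $\infty$, the method fails on a solvable problem with one real unknown. For $\alpha_n=1/(n+1)$ and $\gamma_n=\gamma/\sqrt n$, without Mann averaging and starting at the anchor, the multipliers also converge strongly and the Kuhn–Tucker residual is $O(n^{-1/2})$. This order is optimal among methods built from the same steps and convex combinations.

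**Keywords.** Split common null point problem; Sum of monotone operators; Halpern iteration; Kuhn–Tucker set; Splitting without lifting.

## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, and let $T:H_1\to H_2$ be bounded and linear. The split common null point problem [9] is to

$$\text{find } x^*\in A^{-1}0\cap T^{-1}(B^{-1}0). \tag{1.1}$$

For normal cone operators, it is the split feasibility problem of Censor and Elfving [10].

In 2020, Truong, Nguyen and Nguyen [20] added the requirement $x^*\in\operatorname{Fix}(S)$, with $S$ nonexpansive. They combined Mann averaging with Halpern's anchor [12]:

$$\begin{aligned}
y_n&=J^A_{\gamma_n^A}x_n,\qquad z_n=J^B_{\gamma_n^B}(Ty_n),\qquad t_n=y_n+\delta T^*(z_n-Ty_n),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)[\alpha_nu+(1-\alpha_n)St_n].
\end{aligned}\tag{1.2}$$

Their strong convergence theorem assumes that a common solution exists and that the resolvent parameters stay away from zero.

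Problem (1.1) is overdetermined, and a small error in the data can leave it without solutions. Its natural substitute is $0\in Ax+\delta T^*B(Tx)$ or, more generally,

$$\text{find } x\in H \text{ such that }\quad 0\in\sum_{i=1}^mT_i^*B_i(T_ix)+Gx, \tag{1.3}$$

where the $B_i$ are maximal monotone, the $T_i$ are bounded and linear, and $G$ is monotone and Lipschitz. With fixed parameters, a product of resolvents solves only a regularized form of such an inclusion [5]. There are two classical remedies.

The first is to let the parameters vanish. Following Lions [14], Passty [18] studied

$$x_{n+1}=J^{B_m}_{\gamma_n}\cdots J^{B_1}_{\gamma_n}x_n,\qquad \{\gamma_n\}\in\ell^2\setminus\ell^1 .$$

If the sum is maximal and has a zero, weighted averages of the iterates converge weakly to a zero. The iterates themselves need not converge. The use of a vanishing anchor together with vanishing steps goes back to Bakushinskii and Polyak [2] and Bruck [8], and Moudafi [16] combined Tikhonov and Yosida regularization for a sum. In iterative regularization, one usually makes $\gamma_n^2$ negligible in comparison with $\alpha_n$. To reach a *common* solution, one needs the opposite. For related viscosity schemes, the recent preprint [22] identifies $\gamma_n^2$ as the sharp threshold for $\alpha_n$, at which convergence to a common solution can fail.

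The second remedy is to enlarge the state by dual or auxiliary variables [7]. Strongly convergent methods of this type are given in [1, 6]. For stationary methods that use each resolvent once per iteration, the enlargement is unavoidable: Ryu [19] proved that one vector does not suffice for three operators, and Malitsky and Tam [15] proved that $m$ operators require $m-1$ vectors.

We show that the borderline $\alpha_n\sim\kappa\gamma_n^2$ is the regime in which (1.2), extended to $m$ operators, solves (1.3) without any enlargement. Our results are as follows.

- Under conditions D1)–D4) below, the iterates converge strongly whenever (1.3) has a solution (Theorem 3.1). Neither maximality of the sum nor ergodic averaging is needed, and $G$ enters through one plain forward step. One version uses no operator norm and no Lipschitz constant (Corollary 3.2).
- Among parameters of bounded variation for which the ratio has a limit in $[0,\infty]$, the conditions are also necessary (Corollary 3.3). In particular, for constant $\beta_n<1$, $\alpha_n=n^{-a}$ and $\gamma_n=n^{-g}$ with $a,g\ge0$, the unrelaxed method solves every solvable problem with $\|T_i\|\le1$ and $G=0$ exactly when $0<a=2g\le1$.
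- For cocoercive $G$ and an explicit choice of parameters, the multipliers converge strongly and the last-iterate residual is $O(n^{-1/2})$ (Theorem 3.3). No method made of the same steps and convex combinations has a better worst-case order (Theorem 3.4).

There is no conflict with [15, 19], since our parameters vary with $n$. The mechanism is that a sweep through the resolvents implicitly adds a Tikhonov term of size $\gamma_n$ to the multipliers. For two resolvents with a fixed parameter, this is visible in the duality theory of [5]. The anchor adds a Tikhonov term of size $\alpha_n/\gamma_n$ to the primal variable. When the two sizes are proportional, they select a single Kuhn–Tucker point. To our knowledge, neither convergence in this regime nor its necessity has been established before.

Section 4 gives applications, and Section 5 gives two examples in closed form.

## 2. PRELIMINARIES

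We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $N_C$ for its normal cone operator, and $J^A_\gamma=(I+\gamma A)^{-1}$. A monotone operator $A$ is *paramonotone* if $a\in Ax$, $a'\in Ax'$ and $\langle a-a',x-x'\rangle=0$ imply $a\in Ax'$. Subdifferentials of convex functions are paramonotone.

**Lemma 2.1.** [4, Chapters 20, 23 and 25] *In a real Hilbert space, the following hold.*

i) *Every monotone operator has a maximal monotone extension. A continuous, everywhere defined monotone map is maximal.*

ii) *The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.*

iii) *If $K$ is maximal monotone, then $K^{-1}0$ is closed and convex. If $k_n\in Ks_n$, $s_n\rightharpoonup s$ and $k_n\to0$, then $0\in Ks$.*

iv) *Let $K$ be maximal monotone and let $R\to\infty$. Then $J^K_Ry\to P_{K^{-1}0}\,y$ if $K^{-1}0\ne\emptyset$, and $\|J^K_Ry\|\to\infty$ otherwise.*

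The next lemma is a variant of a standard one; see [21].

**Lemma 2.2.** *Let $a_n,\nu_n,\eta\ge0$ and $c_n\in[0,1]$, with $\sum c_n=\infty$ and $\sum\nu_n<\infty$. If*

$$a_{n+1}\le(1+\nu_n)[(1-c_n)a_n+c_n\eta]+\nu_n$$

*for all large $n$, then $\limsup_n a_n\le\eta$.*

*Proof.* We have $1+\max\{a_{n+1},\eta\}\le(1+\nu_n)(1+\max\{a_n,\eta\})$, so $\{a_n\}$ is bounded. Hence $a_{n+1}-\eta\le(1-c_n)(a_n-\eta)+M\nu_n$ for some $M$. Iterating from a large index $N$ gives $\limsup_n(a_n-\eta)\le M\sum_{n\ge N}\nu_n$. Let $N\to\infty$. □

From now on, $H,H_1,\dots,H_m$ are real Hilbert spaces, $T_i:H\to H_i$ is bounded and linear, and $B_i$ is maximal monotone on $H_i$. The map $G:H\to H$ is monotone and satisfies

$$\|Gx-Gy\|^2\le \ell^2\|x-y\|^2+\mu\langle Gx-Gy,x-y\rangle\qquad(x,y\in H) \tag{2.1}$$

for some $\ell,\mu\ge0$. Thus $G$ is $(\ell+\mu)$-Lipschitz. Condition (2.1) covers all Lipschitz monotone maps, with $\mu=0$, and all cocoercive maps, with $\ell=0$. For $G=I-S$ with $S$ nonexpansive, it holds with $\ell=0$ and $\mu=2$.

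Put $\mathcal H=H_1\times\dots\times H_m$, $\mathcal B=B_1\times\dots\times B_m$ and $Lx=(T_1x,\dots,T_mx)$. As in [7], consider

$$K(p,v)=\{Gp+L^*v\}\times(\mathcal B^{-1}v-Lp),\qquad (p,v)\in H\times\mathcal H .$$

This operator is maximal monotone by Lemma 2.1. Its zeros form the Kuhn–Tucker set

$$Z=\{(p,v):\ Gp+L^*v=0,\ v\in\mathcal B(Lp)\}.$$

The solution set $\Gamma$ of (1.3) consists of the first components of the points of $Z$.

Given $x\in H$ and $\gamma,\theta>0$, put $h=\theta\gamma$. A *sweep* from $x$ is the computation

$$\begin{aligned}
&y^0=x,\\
&z^i=J^{B_i}_\gamma(T_iy^{i-1}),\qquad y^i=y^{i-1}+\theta T_i^*(z^i-T_iy^{i-1}),\qquad i=1,\dots,m,\\
&t=y^m,\qquad w=t-hGt .
\end{aligned}\tag{2.2}$$

Its *multipliers* are $b^i=(T_iy^{i-1}-z^i)/\gamma$. They need not be stored. Write $z=(z^i)$ and $b=(b^i)$. For $\theta\ge0$, define a bounded linear operator $W_\theta$ on $\mathcal H$ and a number $q_\theta$ by

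$$(W_\theta a)^i=a^i-\theta T_i\sum_{j\ge i}T_j^*a^j,\qquad q_\theta=1-\frac\theta2\max_i\|T_i\|^2 .$$

**Lemma 2.3.** *A sweep has the following properties.*

i) $t=x-hL^*b$, $\ z=Lt-\gamma W_\theta b$, *and* $b\in\mathcal Bz$.

ii) $2\langle W_\theta a,a\rangle+\theta\|L^*a\|^2\ge2q_\theta\|a\|^2$ *for all $a\in\mathcal H$ and $\theta\ge0$.*

iii) *Let $h\mu\le2$, $k=(e,e')\in K(p,v)$ and $\tilde p=p-hGp$. Then*

$$\begin{aligned}
\|w-\tilde p\|^2\le{}&\|x-\tilde p\|^2-2h\langle k,(t,b)-(p,v)\rangle\\
&+h\gamma\big(\theta\ell^2\|t-p\|^2-2q_\theta\|b-v\|^2-2\langle W_\theta v+\theta Le,b-v\rangle\big).
\end{aligned}\tag{2.3}$$

*Proof.* i) We have $b^i\in B_iz^i$ and $y^i=y^{i-1}-hT_i^*b^i$. Therefore $y^{i-1}=t+h\sum_{j\ge i}T_j^*b^j$. The case $i=1$ gives the formula for $t$. Substitution in $z^i=T_iy^{i-1}-\gamma b^i$ gives the formula for $z$.

ii) Since $2\sum_{i\le j}\langle T_i^*a^i,T_j^*a^j\rangle=\|L^*a\|^2+\sum_i\|T_i^*a^i\|^2$, the left side equals $2\|a\|^2-\theta\sum_i\|T_i^*a^i\|^2$.

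iii) From (2.1), $h\mu\le2$ and the monotonicity of $G$,

$$\|w-\tilde p\|^2=\|t-p-h(Gt-Gp)\|^2\le(1+h^2\ell^2)\|t-p\|^2 .$$

Put $a=b-v$. Since $e=Gp+L^*v$, we have $x-\tilde p=t-p+h(L^*a+e)$. Thus

$$\|x-\tilde p\|^2=\|t-p\|^2+2h\langle e,t-p\rangle+2h\langle a,L(t-p)\rangle+h\gamma\theta\|L^*a+e\|^2 .$$

The inclusions $b\in\mathcal B(Lt-\gamma W_\theta b)$ and $v\in\mathcal B(Lp+e')$ give

$$\langle a,L(t-p)\rangle\ge\langle e',a\rangle+\gamma\langle W_\theta b,a\rangle .$$

Finally, ii) gives

$$2\langle W_\theta b,a\rangle+\theta\|L^*a+e\|^2\ge2q_\theta\|a\|^2+2\langle W_\theta v+\theta Le,a\rangle .$$

These four relations imply (2.3). □

The last lemma describes the limit of our method. The product structure in part i) is known for two paramonotone operators [3].

**Lemma 2.4.** *Suppose that $Z\ne\emptyset$.*

i) *If $(p,v),(p',v')\in Z$, then $\|L^*(v-v')\|\le\ell\|p-p'\|$. If $\ell=0$ and all $B_i$ are paramonotone, then $(p',v)\in Z$.*

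ii) *Let $f:H\to H$ be a contraction with coefficient $c\in[0,1)$. Let $\kappa>0$ and $\theta\ge0$ satisfy*

$$\rho:=\min\{\kappa(1-c)-\theta\ell^2/2,\ q_\theta\}>0 .$$

*Then exactly one point $(x^\dagger,v^\dagger)\in Z$ satisfies*

$$\kappa\langle x^\dagger-f(x^\dagger),p-x^\dagger\rangle+\langle W_\theta v^\dagger,v-v^\dagger\rangle\ge0\qquad\forall(p,v)\in Z. \tag{2.4}$$

*Proof.* i) The terms in

$$\langle Gp-Gp',p-p'\rangle+\sum_i\langle v^i-v'^i,T_ip-T_ip'\rangle=0$$

are nonnegative, so they all vanish. By (2.1), $\|L^*(v-v')\|=\|Gp-Gp'\|\le\ell\|p-p'\|$. Under the additional assumptions, $Gp=Gp'$ and $v^i\in B_i(T_ip')$ for each $i$.

ii) Define $F(p,v)=(\kappa(p-f(p)),W_\theta v)$. This map is Lipschitz. By i) and Lemma 2.3 ii), it is $\rho$-strongly monotone on $Z$. Hence $P_Z(I-\epsilon F)$ is a contraction of $Z$ for small $\epsilon>0$. Its fixed points are exactly the solutions of (2.4). □

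## 3. MAIN RESULTS

Let $f$ be a contraction of $H$ with coefficient $c\in[0,1)$, as in the viscosity method [17]. Let $\alpha_n,\beta_n\in[0,1]$ and $\gamma_n,\theta_n>0$. Starting from any $x_1\in H$, perform the sweep (2.2) from $x_n$ with parameters $\gamma_n,\theta_n$. Denote its results by $z_n,b_n,t_n,w_n$, and set

$$x_{n+1}=\beta_nx_n+(1-\beta_n)[\alpha_nf(x_n)+(1-\alpha_n)w_n],\qquad n\ge1. \tag{3.1}$$

The basic case is $\theta_n=1$ and $f\equiv u$. We use the following conditions.

D1) $\gamma_n\to0$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$.

D2) $\sum|\theta_{n+1}-\theta_n|<\infty$, and $\theta:=\lim\theta_n\ge0$ satisfies $\theta\max_i\|T_i\|^2<2$.

D3) $\sum(1-\beta_n)\alpha_n=\infty$.

D4) $\alpha_n/(\theta_n\gamma_n^2)\to\kappa\in(0,\infty)$, and $\theta\ell^2<2\kappa(1-c)$.

The inequality in D4) is automatic when $\ell=0$ or $\theta=0$.

**Theorem 3.1.** *Assume* D1)–D4).

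i) *If (1.3) has a solution, then $\{x_n\}$ converges strongly to the solution $x^\dagger$ determined by (2.4). If moreover $\ell=0$ and all $B_i$ are paramonotone, then*

$$\langle x^\dagger-f(x^\dagger),p-x^\dagger\rangle\ge0\qquad\forall p\in\Gamma .$$

ii) *If (1.3) has no solution, then $\{(t_n,b_n)\}$ is unbounded.*

*When $\theta=0$, the operators may be visited in a different order in every sweep.*

*Proof.* Put

$$h_n=\theta_n\gamma_n,\quad s_n=(t_n,b_n),\quad \Theta_n=1+\|s_n\|^2,\quad \pi_n(p)=p-h_nGp,$$

and $d_n=\alpha_nf(x_n)+(1-\alpha_n)w_n$. We consider only indices with $h_n\mu\le2$. The constants in $O(\cdot)$ and $o(\cdot)$ may depend on the data and on fixed reference points, but not on the iterates.

First, we estimate one step. By Lemma 2.3 i) and the Lipschitz continuity of $G$,

$$\|x_n-t_n\|+\|w_n-t_n\|=O(h_n)\sqrt{\Theta_n}. \tag{3.2}$$

We have $d_n=w_n+\alpha_n(f(x_n)-w_n)$ and $\alpha_n=(\kappa+o(1))h_n\gamma_n$. Expanding the square and using (3.2), we obtain, for every fixed $p\in H$,

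$$\|d_n-\pi_n(p)\|^2=\|w_n-\pi_n(p)\|^2-2\kappa h_n\gamma_n\langle t_n-f(t_n),t_n-p\rangle+o(h_n\gamma_n)\Theta_n. \tag{3.3}$$

Together with (2.3), this gives, for fixed $\hat s=(\hat p,\hat v)$ and $k\in K\hat s$,

$$\|d_n-\pi_n(\hat p)\|^2\le\|x_n-\pi_n(\hat p)\|^2-2h_n\langle k,s_n-\hat s\rangle+O(h_n\gamma_n)\Theta_n. \tag{3.4}$$

Suppose now that $Z\neq\emptyset$. With $F$ and $\rho$ as in Lemma 2.4, put

$$s^\dagger=(x^\dagger,v^\dagger),\qquad g=-Fs^\dagger,\qquad \Delta_n=s_n-s^\dagger .$$

Apply (2.3) and (3.3) at $s^\dagger$ with $k=0$. We have $W_{\theta_n}\to W_\theta$ in norm, $q_{\theta_n}\to q_\theta$, and

$$\langle t_n-f(t_n),t_n-x^\dagger\rangle\ge(1-c)\|t_n-x^\dagger\|^2+\langle x^\dagger-f(x^\dagger),t_n-x^\dagger\rangle .$$

Consequently,

$$\|d_n-\pi_n(x^\dagger)\|^2\le\|x_n-\pi_n(x^\dagger)\|^2+2h_n\gamma_n\big(\langle g,\Delta_n\rangle-\rho\|\Delta_n\|^2\big)+o(h_n\gamma_n)\Theta_n. \tag{3.5}$$

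Next, we cancel the term $\langle g,\Delta_n\rangle$ by means of a second reference point. Inequality (2.4) says that $P_Z(s^\dagger+g)=s^\dagger$. Fix $\epsilon\in(0,\rho/2]$. By Lemma 2.1 iv), there is $R>0$ such that

$$\hat s=(\hat p,\hat v):=J^K_R(s^\dagger+g),\qquad \chi:=\hat s-s^\dagger$$

satisfy $\|\chi\|\le\epsilon$. Then $k=(g-\chi)/R$ belongs to $K\hat s$, and

$$\langle g,\Delta_n\rangle-R\langle k,s_n-\hat s\rangle=\langle\chi,\Delta_n\rangle+\langle g,\chi\rangle-\|\chi\|^2\le\epsilon(\|\Delta_n\|+\|g\|).$$

Define the convex function

$$E_n(x)=\|x-\pi_n(x^\dagger)\|^2+R\gamma_n\|x-\pi_n(\hat p)\|^2 .$$

Multiplying (3.4) by $R\gamma_n$ and adding (3.5), we get

$$E_n(d_n)\le E_n(x_n)+h_n\gamma_n\big(-2\rho\|\Delta_n\|^2+2\epsilon\|\Delta_n\|+2\epsilon\|g\|+o(1)\Theta_n\big).$$

By (3.2), $E_n(x_n)\le\|\Delta_n\|^2+o(1)\Theta_n$. Also, $\Theta_n=O(1+\|\Delta_n\|^2)$ and $2\|\Delta_n\|\le1+\|\Delta_n\|^2$. Thus, for all large $n$,

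$$\begin{aligned}
E_n(d_n)&\le(1-\rho h_n\gamma_n)E_n(x_n)+h_n\gamma_n\big(-\rho\|\Delta_n\|^2+2\epsilon(1+\|\Delta_n\|^2)+2\epsilon\|g\|\big)\\
&\le(1-\rho h_n\gamma_n)E_n(x_n)+2\epsilon(1+\|g\|)h_n\gamma_n .
\end{aligned}$$

Put $c_n=\rho(1-\beta_n)h_n\gamma_n$ and $\eta=2\epsilon(1+\|g\|)/\rho$. Then $c_n\to0$, and $\sum c_n=\infty$ by D3) and D4). The convexity of $E_n$ yields

$$E_n(x_{n+1})\le(1-c_n)E_n(x_n)+c_n\eta. \tag{3.6}$$

Now we pass from $E_n$ to $E_{n+1}$. The expression $E_n(x)$ is a polynomial in $(h_n,\gamma_n)$ with coefficients of size $O(1+\|x\|^2)$, and $\|x\|^2\le2E_n(x)+O(1)$. So there is a constant $M$ such that, for all $x\in H$,

$$E_{n+1}(x)\le(1+\nu_n)E_n(x)+\nu_n,\qquad \nu_n=M(|h_{n+1}-h_n|+|\gamma_{n+1}-\gamma_n|).$$

By D1) and D2), $\sum\nu_n<\infty$. Lemma 2.2 and (3.6) give $\limsup_nE_n(x_n)\le\eta$. Since $\pi_n(x^\dagger)\to x^\dagger$, it follows that

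$$\limsup_{n\to\infty}\|x_n-x^\dagger\|^2\le2\epsilon(1+\|g\|)/\rho .$$

Letting $\epsilon\to0$ proves $x_n\to x^\dagger$. In the paramonotone case, $(p,v^\dagger)\in Z$ for every $p\in\Gamma$ by Lemma 2.4 i), and we may take $v=v^\dagger$ in (2.4). This proves i).

Finally, suppose that $Z=\emptyset$ and $\|s_n\|\le M$ for all $n$. Then $\{x_n\}$ is bounded. By Lemma 2.1 iv), we can choose $R$ so that $\hat s=(\hat p,\hat v)=J^K_R0$ has norm greater than $M$. For $k=-\hat s/R\in K\hat s$,

$$\langle k,s_n-\hat s\rangle\ge\omega:=\|\hat s\|(\|\hat s\|-M)/R>0 .$$

By (3.4) and convexity, $a_n=\|x_n-\pi_n(\hat p)\|^2$ satisfies

$$a_{n+1}\le a_n-\omega(1-\beta_n)h_n+O(|h_{n+1}-h_n|)$$

for large $n$. This is impossible because $\sum(1-\beta_n)h_n=\infty$, and ii) follows.

If $\theta=0$ and the order varies, Lemma 2.3 holds in each sweep with the correspondingly reordered operator $W_{\theta_n}$. These operators converge in norm to $W_0=I$, so the proof is unchanged. □

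We now apply the theorem to (1.2). The only change to that method is the relaxation of $S$; for $S=I$ there is no change.

**Corollary 3.1.** *Let $A,B,S,T$ be as in Section 1, let $\delta>0$ satisfy $\delta\|T\|^2<2$, and suppose that*

$$0\in Ax+\delta T^*B(Tx)+x-Sx$$

*has a solution. Assume* D1), D3) *and $\alpha_n/\gamma_n^2\to\kappa\in(0,\infty)$. Run (1.2) with $\gamma_n^A=\gamma_n^B=\gamma_n$ and with $St_n$ replaced by $(1-\gamma_n)t_n+\gamma_nSt_n$. Then $x_n\to x^\dagger$ strongly, where $(x^\dagger,b^\dagger)$ is the unique solution of*

$$\min\big\{\kappa\|p-u\|^2+\delta\|b\|^2:\ b\in B(Tp),\ \ Sp-p-\delta T^*b\in Ap\big\}. \tag{3.7}$$

*If $A$ and $B$ are paramonotone and $\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\operatorname{Fix}(S)\ne\emptyset$, then $x^\dagger=P_\Omega u$.*

*Proof.* The iteration is (3.1) with

$$T_1=I,\quad B_1=A,\quad T_2=\sqrt\delta\,T,\quad B_2=\sqrt\delta\,B(\cdot/\sqrt\delta),\quad G=I-S,\quad\theta_n=1,\quad f\equiv u .$$

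Here $v^2=\sqrt\delta\,b$. If $a$ is the difference of the multipliers of two points of $Z$, then $L^*a=0$ by Lemma 2.4 i). Hence

$$\langle W_1v,a\rangle=\langle v^2,a^2\rangle-\langle T_2^*v^2,L^*a\rangle=\langle v^2,a^2\rangle ,$$

and (2.4) is the optimality condition of the strictly convex problem (3.7). Under the last assumptions, $\Omega\times\{0\}\subset Z$. Lemma 2.4 i) then gives $\Gamma\times\{0\}\subset Z$, so $\Gamma=\Omega$, and Theorem 3.1 i) applies. □

Taking $\theta=0$ and $\kappa=1$ gives a method whose parameters do not depend on the data.

**Corollary 3.2.** *Let $G$ be any Lipschitz monotone map, and suppose that (1.3) has a solution. Take $f\equiv u$, $\beta_n=0$, $\alpha_n=1/(n+1)$ and $\gamma_n=\theta_n=n^{-1/3}$, with any order in each sweep. Then $\{x_n\}$ converges strongly to the first component of $P_Z(u,0)$.*

We turn to necessity. A *test problem* is an instance with

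$$H=\mathbb R,\quad m=1,\quad H_1=\mathbb R^2,\quad T_1x=(x,0),\quad G=0,\quad f\equiv u=x_1 .$$

Write $B=B_1$, and let $j_\gamma(x)$ be the first coordinate of $J^B_\gamma(x,0)$. For $\theta_n\in(0,1]$, put

$$\sigma_n=(1-\beta_n)\alpha_n,\qquad\lambda_n=(1-\beta_n)(1-\alpha_n)\theta_n,\qquad\tau_n=\lambda_n\gamma_n^2 .$$

A bar denotes a partial sum, as in $\bar\sigma_n=\sum_{k\le n}\sigma_k$. We have $\sigma_n+\lambda_n\le1$, and (3.1) becomes

$$x_{n+1}-x_n=\sigma_n(u-x_n)+\lambda_n(j_{\gamma_n}(x_n)-x_n). \tag{3.8}$$

Call $\psi:(0,\infty)\to(0,\infty)$ *admissible* if $\psi$ is nondecreasing and $\phi(\gamma)=\psi(\gamma)/\gamma$ is nonincreasing. Consider all pairs

$$z=\xi\,(1,\psi(\gamma)),\qquad b=\xi\phi(\gamma)\,(\psi(\gamma),-1),\qquad \xi\ge0,\ \gamma>0. \tag{3.9}$$

They form a monotone set, because

$$\langle z-z',b-b'\rangle=-\xi\xi'\,(\phi(\gamma)-\phi(\gamma'))(\psi(\gamma)-\psi(\gamma'))\ge0 .$$

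Let $B_\psi$ be a maximal monotone extension. Then $0\in B_\psi0$, so the test problem is solvable. Since $z+\gamma b=(\xi(1+\psi(\gamma)^2),0)$, we have $j_\gamma(x)=x/(1+\psi(\gamma)^2)$ for $x\ge0$. For $u=1$, the iterates therefore lie in $[0,1]$ and satisfy

$$x_{n+1}-x_n=\sigma_n(1-x_n)-\lambda_n\frac{\psi(\gamma_n)^2}{1+\psi(\gamma_n)^2}\,x_n. \tag{3.10}$$

**Proposition 3.1.** *Let $\theta_n\in(0,1]$ and $\gamma_n\to0$. Suppose that one of the following holds:*

a) $\bar\tau_n\to\infty$ *and* $\bar\sigma_n=o(\bar\tau_n)$;

b) $\bar\sigma_n\to\infty$, $\ \bar\tau_n=o(\bar\sigma_n)$ *and* $\bar\sigma_n=o(\bar\lambda_n)$.

*Then there is a solvable test problem whose iterates are bounded and do not converge.*

*Proof.* a) For $k\ge1$, put $\phi_k=(-1)^k2^{-k-5}$ and $\omega_k=2-2^{-k}$. Let $\varepsilon_0=1$. Using a), choose successively finite intervals of indices $I_1<I_2<\cdots$ such that

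$$\gamma_n\le\varepsilon_{k-1}/4\quad(n\in I_k),\qquad\sum_{n\in I_k}(|\phi_k|\tau_n-\sigma_n)>4, \tag{3.11}$$

and set $\varepsilon_k=\min_{n\in I_k}\gamma_n$. On the rectangle $D_k=[-2,2]\times[\varepsilon_k,\varepsilon_{k-1}/2]$, define the monotone affine map

$$V_k(\xi,\eta)=(\phi_k\eta,\,-\phi_k\xi-\omega_k).$$

Use the same formula on $D_\infty=\{(0,0)\}$, with $\phi_\infty=0$ and $\omega_\infty=2$.

Let $z=(\xi,\eta)\in D_k$ and $z'=(\xi',\eta')\in D_l$, where $k<l\le\infty$. Then $0\le\eta'\le\eta/2$, $|\phi_k-\phi_l|\le\frac32|\phi_k|$ and $\omega_l-\omega_k\ge2^{-k-1}$. Hence

$$\begin{aligned}
\langle z-z',V_kz-V_lz'\rangle&=(\phi_k-\phi_l)(\xi\eta'-\xi'\eta)+(\omega_l-\omega_k)(\eta-\eta')\\
&\ge\eta\big(2^{-k-2}-\tfrac92|\phi_k|\big)>0 .
\end{aligned}$$

So the union of the graphs has a maximal monotone extension $V$. Put $B=V+N_{[-2,2]\times\mathbb R}$. This operator is maximal by Lemma 2.1 ii), and it contains every $V_k$. Since $(0,-2)\in B(0,0)$, the point $0$ solves the test problem. Take $u=0$. The values of $j_\gamma$ lie in $[-2,2]$, and hence so do the iterates.

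Let $k$ be even, $n\in I_k$, $\gamma=\gamma_n$ and $x\in[-1,2]$. Put

$$\xi=\frac{x-\gamma^2\phi_k\omega_k}{1+\gamma^2\phi_k^2},\qquad\eta=\gamma(\omega_k+\phi_k\xi).$$

Then $|\xi|\le2$ and $\gamma\le\eta\le2\gamma$, so $(\xi,\eta)\in D_k$. Moreover, $(\xi,\eta)+\gamma V_k(\xi,\eta)=(x,0)$. Therefore

$$j_\gamma(x)-x=-\gamma\phi_k\eta\le-\phi_k\gamma^2 .$$

If $x_n\ge-1$ for all $n\in I_k$, then (3.8) gives $x_{n+1}-x_n\le\sigma_n-\phi_k\tau_n$ on $I_k$. By (3.11), the total decrease would exceed $4$, which is impossible. Thus $x_n<-1$ for some $n\in I_k$. For odd $k$, the same computation with $x\in[-2,1]$ shows that $x_n>1$ for some $n\in I_k$.

b) We construct an admissible $\psi$ in stages, starting with $\psi=1$ on $[1,\infty)$. Suppose that $\psi$ is fixed on $[\varepsilon,\infty)$. Both of the following continuations to $(0,\varepsilon)$ are admissible.

For the continuation $\psi(\gamma)=\psi(\varepsilon)$, the sequence (3.10) is below $1/4$ infinitely often. Otherwise, for some $c'>0$ and all large $n$, we would have $x_{n+1}-x_n\le\sigma_n-c'\lambda_n$, and b) would give $x_n\to-\infty$.

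For the continuation $\psi(\gamma)=\psi(\varepsilon)\gamma/\varepsilon$, the sequence is above $1/2$ infinitely often. Otherwise $x_{n+1}-x_n\ge\sigma_n/2-(\psi(\varepsilon)/\varepsilon)^2\tau_n$ for all large $n$, and b) would give $x_n\to\infty$.

Use the two continuations alternately. At each stage, choose an index $N$, larger than those chosen earlier, with $x_N<1/4$ or $x_N>1/2$, respectively. Then fix $\psi$ on $[\min\{\varepsilon/2,\gamma_1,\dots,\gamma_N\},\infty)$. Later stages do not change $x_1,\dots,x_N$. The resulting function is admissible, and its iterates satisfy $\liminf x_n\le1/4$ and $\limsup x_n\ge1/2$. □

**Theorem 3.2.** *Let $\alpha_n,\beta_n\in[0,1]$ and $\theta_n\in(0,1]$, and let $\{\gamma_n\}$ be a convergent sequence of positive numbers. Suppose that the iterates converge to a solution for every solvable test problem. Then $\gamma_n\to0$, $\bar\tau_n\to\infty$, and $\bar\sigma_n/\bar\tau_n$ converges to a number in $(0,\infty)$.*

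*Proof.* First, suppose that $\gamma_n\not\to0$. Then $r=\inf\gamma_n>0$. Take $B(\xi,\eta)=(\xi+\eta,1-\xi)$ and $u=1$. The only solution is $0$, and

$$j_\gamma(x)=\frac{x+\gamma^2}{1+\gamma+\gamma^2}.$$

For $\gamma\ge r$, this map preserves $[r/(1+r),\infty)$. So $x_n\ge r/(1+r)$ for all $n$, a contradiction.

Next, suppose that $\sum\tau_n<\infty$. By dominated convergence, choose $\varepsilon_k\in(0,2^{-k}]$ with

$$\sum_n\lambda_n\min\{\gamma_n,\varepsilon_k\}^2\le4^{-k}/2,\qquad k\ge1 .$$

The function $\psi(\gamma)=\sum_k\min\{\gamma,\varepsilon_k\}$ is admissible, and $\phi(\gamma)\to\infty$ as $\gamma\to0$. Minkowski's inequality gives $\sum_n\lambda_n\psi(\gamma_n)^2\le1/2$. Hence $x_n\ge1/2$ by (3.10).

However, no $x>0$ is a solution. Indeed, if $(0,\zeta)\in B_\psi(x,0)$, comparison with the pair (3.9) for $\xi=1$ gives

$$0\le-\psi(\gamma)\,(x\phi(\gamma)+\zeta),$$

which is false for small $\gamma$. Thus $\bar\tau_n\to\infty$, and consequently $\bar\lambda_n\to\infty$.

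Now take $B=N_{\{0\}}$ and $u=1$. Then $x_n\to0$ and $x_{n+1}-x_n=\sigma_n-(\sigma_n+\lambda_n)x_n$. Summation shows that $\bar\sigma_n=o(\bar\lambda_n)$.

Finally, take $\psi(\gamma)=\gamma$, and let $x^*\in[0,1]$ be the limit of (3.10). Then

$$x_{n+1}-x_n=\sigma_n-(x^*+o(1))(\sigma_n+\tau_n),$$

so $\bar\sigma_n/(\bar\sigma_n+\bar\tau_n)\to x^*$. Proposition 3.1 a) excludes $x^*=0$, and Proposition 3.1 b) excludes $x^*=1$. □

**Corollary 3.3.** *Let $\{\gamma_n\}\subset(0,\infty)$ and $\{\theta_n\}\subset(0,1]$ have bounded variation. Suppose that $\kappa=\lim\alpha_n/(\theta_n\gamma_n^2)$ exists in $[0,\infty]$. The following are equivalent:*

i) *(3.1) converges strongly to a solution of every solvable problem (1.3) with $\|T_i\|\le1$ and $\ell=0$;*

ii) *(3.1) converges to a solution of every solvable test problem;*

iii) $\gamma_n\to0$, $\ \sum(1-\beta_n)\alpha_n=\infty$ *and* $0<\kappa<\infty$.

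*Proof.* Theorem 3.1 gives iii)$\Rightarrow$i), and i)$\Rightarrow$ii) is immediate. Under ii), Theorem 3.2 gives $\gamma_n\to0$, $\bar\tau_n\to\infty$ and $\bar\sigma_n\to\infty$. If $\kappa=\infty$, then $\bar\sigma_n/\bar\tau_n\to\infty$. If $\kappa=0$, then $\alpha_n\to0$ and $\bar\sigma_n/\bar\tau_n\to0$. Both contradict Theorem 3.2. □

**Remark 3.1.** For $\theta_n=1$ and $\alpha_n=\beta_n=0$, a test problem is Passty's iteration for $B+N_{\mathbb R\times\{0\}}$. By the second step of the proof of Theorem 3.2, for any square-summable $\{\gamma_n\}$, all averages of the iterates can stay away from a nonempty solution set. Thus maximality of the sum, which Theorem 3.1 does not need, cannot simply be removed from Passty's theorem.

We measure the accuracy of a point $x$ by the Kuhn–Tucker residual

$$\operatorname{Res}(x)=\inf\big\{(\|Gx+L^*b\|^2+\|Lx-z\|^2)^{1/2}:\ b\in\mathcal Bz\big\}.$$

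The next proof adapts the potential function for Halpern's iteration [11, 13] to a varying operator that need not have a fixed point.

**Theorem 3.3.** *Suppose that $Z\ne\emptyset$, $\ell=0$ and $\max_i\|T_i\|^2<2$. Let $\gamma>0$ satisfy $\gamma\mu\le1$, and take*

$$f\equiv u=x_1,\qquad\beta_n=0,\qquad\theta_n=1,\qquad\alpha_n=\frac1{n+1},\qquad\gamma_n=\frac\gamma{\sqrt n}.$$

*Then $(x_n,b_n)\to(x^\dagger,v^\dagger)$ strongly. Moreover, there is a constant $M$, depending only on $T_1,\dots,T_m$, such that*

$$\gamma\|Gt_n+L^*b_n\|+\|Lt_n-z_n\|\le M\,\frac{\|u-p\|+\gamma\|v\|}{\sqrt n} \tag{3.12}$$

*for all $(p,v)\in Z$ and $n\ge1$. In particular, $\operatorname{Res}(t_n)=O(n^{-1/2})$.*

*Proof.* Write $W=W_1$, $q=q_1$ and $r_n=Gt_n+L^*b_n$, so that $w_n=x_n-\gamma_nr_n$. Our assumptions give $\langle Gx-Gy,x-y\rangle\ge\gamma_n\|Gx-Gy\|^2$.

First, we bound the iterates and the mean size of the multipliers. Fix $(p,v)\in Z$. Direct expansion and monotonicity give

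$$\|w_n-p\|^2=\|x_n-p\|^2-2\gamma_n\langle r_n,t_n-p\rangle-\gamma_n^2\|L^*b_n\|^2+\gamma_n^2\|Gt_n\|^2,$$

$$\langle r_n,t_n-p\rangle\ge\gamma_n\langle Wb_n,b_n-v\rangle+\gamma_n\|Gt_n-Gp\|^2 .$$

Use $\|Gt_n\|^2\le2\|Gt_n-Gp\|^2+2\|L^*v\|^2$, Lemma 2.3 ii) and Young's inequality. With $M_1=\|W\|^2/q+2\|L\|^2$, we obtain

$$\|w_n-p\|^2\le\|x_n-p\|^2-q\gamma_n^2\|b_n\|^2+M_1\gamma_n^2\|v\|^2. \tag{3.13}$$

Put $D^2=\|u-p\|^2+M_1\gamma^2\|v\|^2$. Since $(n+1)x_{n+1}=u+nw_n$, convexity gives

$$(n+1)\|x_{n+1}-p\|^2+q\gamma^2\|b_n\|^2\le n\|x_n-p\|^2+D^2 .$$

Thus $\|x_n-p\|\le D$ and $q\gamma^2\sum_{k\le n}\|b_k\|^2\le2nD^2$. Summation by parts yields

$$\sum_{k\le n}\frac{\|b_k\|^2}{\sqrt k}\le\frac{4D^2\sqrt n}{q\gamma^2}. \tag{3.14}$$

Next, we compare consecutive sweeps. Put

$$a=b_{n+1}-b_n,\qquad e=Gt_{n+1}-Gt_n,\qquad\nu_n=\gamma_n-\gamma_{n+1}.$$

Then $r_{n+1}-r_n=L^*a+e$. By Lemma 2.3 i) and the monotonicity of $\mathcal B$,

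$$x_{n+1}-x_n=t_{n+1}-t_n+L^*(\gamma_na-\nu_nb_{n+1}),$$

$$\langle a,L(t_{n+1}-t_n)\rangle\ge\langle a,W(\gamma_na-\nu_nb_{n+1})\rangle .$$

Together with $\langle e,t_{n+1}-t_n\rangle\ge\gamma_n\|e\|^2$ and Lemma 2.3 ii), these give

$$\begin{aligned}
&\langle r_{n+1}-r_n,x_{n+1}-x_n\rangle-\frac{\gamma_n}2\|r_{n+1}-r_n\|^2\\
&\quad\ge\gamma_n\Big(q\|a\|^2+\frac12\|e\|^2\Big)-\nu_n\langle(W+LL^*)b_{n+1},a\rangle-\nu_n\langle L^*b_{n+1},e\rangle\\
&\quad\ge-M_2\frac{\nu_n^2}{\gamma_n}\|b_{n+1}\|^2,
\end{aligned}\tag{3.15}$$

where $M_2=\|W+LL^*\|^2/(4q)+\|L\|^2/2$. Define

$$\Phi_n=\frac{n(n-1)}2\gamma_n\|r_n\|^2+n\langle r_n,x_n-u\rangle .$$

The iteration can be written in both of the forms

$$n(x_{n+1}-x_n)=u-x_{n+1}-n\gamma_nr_n,\qquad(n+1)(x_{n+1}-x_n)=u-x_n-n\gamma_nr_n .$$

Use the first in the inner product with $r_{n+1}$ and the second in the inner product with $r_n$. Then $n(n+1)$ times the left side of (3.15) equals

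$$\Phi_n-\Phi_{n+1}-\tfrac12n(n+1)\nu_n\|r_{n+1}\|^2 .$$

Also,

$$\frac{n(n+1)\nu_n^2}{\gamma_n}=\frac{\gamma\sqrt n}{(\sqrt n+\sqrt{n+1})^2}\le\frac{\gamma}{4\sqrt{n+1}}.$$

Since $\Phi_1=0$, estimates (3.14) and (3.15) imply $\Phi_n\le M_2D^2\sqrt n/(q\gamma)$.

Put $R_n=\gamma\sqrt n\|r_n\|$. For $n\ge2$, this bound and $\|x_n-u\|\le2D$ give $R_n^2\le8DR_n+4M_2D^2/q$. For $n=1$, (3.13) gives $R_1=\|x_1-w_1\|\le2D$. Hence

$$R_n\le M_3D,\qquad M_3=8+2\sqrt{M_2/q}. \tag{3.16}$$

Since $\|x_n-p\|^2-\|w_n-p\|^2\le2\gamma_n\|r_n\|D$, it now follows from (3.13) that

$$q\gamma^2\|b_n\|^2\le(2M_3+1)D^2 .$$

As $Lt_n-z_n=\gamma_nWb_n$, this and (3.16) prove (3.12).

Finally, we prove that the multipliers converge. Theorem 3.1 applies with $\kappa=\gamma^{-2}$, so $x_n\to x^\dagger$. Since $\{b_n\}$ is bounded, also $t_n\to x^\dagger$. The vectors $(r_n,z_n-Lt_n)\in K(t_n,b_n)$ tend to zero. By Lemma 2.1 iii), each weak cluster point $\bar v$ of $\{b_n\}$ satisfies $(x^\dagger,\bar v)\in Z$. Therefore (2.4) gives

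$$\liminf_{n\to\infty}\langle Wv^\dagger,b_n-v^\dagger\rangle\ge0 .$$

On the other hand, (2.3) at $(x^\dagger,v^\dagger)$ with $k=0$ gives

$$q\|b_n-v^\dagger\|^2+\langle Wv^\dagger,b_n-v^\dagger\rangle\le\frac{\|r_n\|}{\gamma_n}\,\|x_n-x^\dagger+\gamma_nGx^\dagger\| .$$

The right side tends to zero by (3.16). Hence $b_n\to v^\dagger$. □

**Theorem 3.4.** *For each $N\ge1$, there is a test problem with a Kuhn–Tucker point $(p,v)$ satisfying $|u-p|=\|v\|=1$ and with the following property. Suppose that $x$ is obtained from $u$ by convex combinations of points already obtained and by at most $N$ applications of maps*

$$I+\theta T_1^*(J^B_\gamma-I)T_1,\qquad\gamma>0,\quad0<\theta\le2,$$

*whose parameters may be chosen adaptively. Then $\operatorname{Res}(x)\ge1/(6\sqrt N)$.*

*Proof.* Take $\epsilon=1/(2\sqrt N)$, $B(\xi,\eta)=(\epsilon\xi+\eta,1-\xi)$ and $u=1$. The Kuhn–Tucker point is $p=0$, $v=(0,1)$.

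If $(\xi,\eta)=J^B_\gamma(y,0)$, then $y-\xi=\gamma(\epsilon\xi+\eta)$ and $\eta=\gamma(\xi-1)$. Thus

$$(y-\xi)(\xi-1)=\eta^2+\epsilon\eta+\epsilon\gamma(\xi-1)^2\ge-\epsilon^2/4 .$$

The new point $y'=y+\theta(\xi-y)$ therefore satisfies

$$|y'-1|^2=|y-1|^2-2\theta(y-\xi)(\xi-1)-\theta(2-\theta)(y-\xi)^2\le|y-1|^2+\epsilon^2 .$$

Convex combinations do not increase the largest distance from $1$. So $|x-1|^2\le N\epsilon^2=1/4$, and $x\ge1/2$. For every $(\xi,\eta)\in\mathbb R^2$, the Cauchy–Schwarz inequality gives

$$\frac\epsilon2\le\epsilon x=\epsilon(x-\xi)-\eta+(\epsilon\xi+\eta)\le\frac32\big((x-\xi)^2+\eta^2+(\epsilon\xi+\eta)^2\big)^{1/2}.$$

Taking the infimum yields $\operatorname{Res}(x)\ge\epsilon/3$. □

Theorem 3.4 does not cover methods that store multipliers or use further extrapolation. On an enlarged space, Halpern's iteration for a nonexpansive splitting operator with a fixed point has fixed point residual $O(1/n)$ [13].

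## 4. APPLICATIONS

### 4.1. Split minimum point problem

Let $g_i:H_i\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $\Omega$ be the set of minimizers of $\sum_ig_i\circ T_i$. If some $x$ satisfies $T_ix\in\arg\min g_i$ for all $i$, then $\Omega$ is exactly the set of such points. The following result does not require this.

**Theorem 4.1.** *Suppose that $0\in\sum_iT_i^*\partial g_i(T_ip)$ for some $p\in H$. Under* D1)–D4), *the method (3.1) with $G=0$ and*

$$z^i=\arg\min_{z\in H_i}\Big\{g_i(z)+\frac1{2\gamma_n}\|z-T_iy^{i-1}\|^2\Big\}$$

*converges strongly to the unique point $x^\dagger$ satisfying $x^\dagger=P_\Omega f(x^\dagger)$.*

*Proof.* Take $B_i=\partial g_i$. Then $\Gamma\subset\Omega$. Let $(p,v)\in Z$ and $p'\in\Omega$. The inequalities

$$g_i(T_ip')\ge g_i(T_ip)+\langle v^i,T_i(p'-p)\rangle$$

add up to an equality, so each is an equality. Hence $v^i\in\partial g_i(T_ip')$ and $p'\in\Gamma$. Thus $\Gamma=\Omega$, and the paramonotone case of Theorem 3.1 applies. □

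### 4.2. Split feasibility problem

Let $C\subset H$ and $Q_i\subset H_i$, $2\le i\le m$, be nonempty, closed and convex. The constraints $x\in C$ and $T_ix\in Q_i$ may be incompatible. Let $\Omega$ be the set of minimizers of $\sum_{i\ge2}\operatorname{dist}(T_ix,Q_i)$ over $C$.

**Theorem 4.2.** *Suppose that $\Omega\ne\emptyset$, and put $H_1=H$, $T_1=I$ and $G=0$. Under* D1)–D4), *the method (3.1) with*

$$J^{B_1}_\gamma=P_C,\qquad J^{B_i}_\gamma y=y+\frac{\gamma\,(P_{Q_i}y-y)}{\max\{\gamma,\operatorname{dist}(y,Q_i)\}}\quad(i\ge2)$$

*converges strongly to the unique point $x^\dagger$ satisfying $x^\dagger=P_\Omega f(x^\dagger)$.*

*Proof.* These are the proximal maps of the indicator function of $C$ and of the distance functions. The latter are finite and continuous, so the subdifferential sum and chain rules hold [4, Chapter 16]. Every point of $\Omega$ therefore satisfies the hypothesis of Theorem 4.1. □

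### 4.3. Variational inequalities with split constraints

Let $Q_i\subset H_i$ be nonempty, closed and convex, and put $X=\bigcap_iT_i^{-1}(Q_i)$. Let $G$ be monotone and $\ell$-Lipschitz. We seek $x\in X$ such that

$$\langle Gx,y-x\rangle\ge0\qquad\forall y\in X. \tag{4.1}$$

**Theorem 4.3.** *Suppose that $\|T_i\|^2<2$ for all $i$ and that $-Gp\in\sum_iT_i^*N_{Q_i}(T_ip)$ for some $p\in X$. Put $U_i=I-T_i^*(I-P_{Q_i})T_i$ and $\alpha_n=\min\{1,\kappa/n\}$, where $\kappa>\ell^2/2$. Then the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(I-\frac1{\sqrt n}G\Big)U_m\cdots U_1x_n$$

*converges strongly to a solution of (4.1).*

*Proof.* Apply Theorem 3.1 with $B_i=N_{Q_i}$, $f\equiv u$, $\theta_n=1$, $\beta_n=0$ and $\gamma_n=n^{-1/2}$. For every $y\in X$,

$$\langle Gx^\dagger,y-x^\dagger\rangle=-\sum_i\langle(v^\dagger)^i,T_iy-T_ix^\dagger\rangle\ge0 .\qquad\square$$

This result needs neither strong monotonicity of $G$ nor an error bound for $X$.

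## 5. NUMERICAL EXAMPLES

Both examples are computed exactly.

**Example 5.1.** Consider the test problem with $B(\xi,\eta)=(\eta,-\xi)$ and $u=1$. Every $p\in\mathbb R$ solves (1.3), with multiplier $(0,-p)$. With the parameters of Theorem 3.3 and $\gamma=1$, the iteration reads

$$(n+1)^2x_{n+1}=(n+1)+n^2x_n .$$

Hence

$$x_n=\frac12+\frac1{2n},\qquad t_n=\frac12,\qquad b_n=\Big(\frac1{2\sqrt n},-\frac12\Big).$$

The limit $1/2$ minimizes $(p-1)^2+p^2$, as (3.7) predicts. Each term on the left of (3.12) equals $1/(2\sqrt n)$.

The only common null point is $0$, so paramonotonicity cannot be omitted from the last assertion of Corollary 3.1. A similar example serves in [22] to show that the threshold for common solutions is sharp. Corollary 3.1 identifies the point that the method finds on this threshold.

**Example 5.2.** Let $H=\mathbb R^2$, $m=1$, $T_1=I$, $B_1=0$ and $G(\xi,\eta)=\ell(\eta,-\xi)$ with $\ell>0$. The only solution is $0$. Take $x_1\ne0$, $f\equiv0$, $\beta_n=0$, $\theta_n=1$, $\gamma_n=n^{-1/2}$ and $\alpha_n=1-(1+2\kappa/n)^{-1/2}$. Then $\alpha_n/\gamma_n^2\to\kappa$ and

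$$\|x_{n+1}\|^2=\frac{n+\ell^2}{n+2\kappa}\,\|x_n\|^2 .$$

Thus $x_n\to0$ if and only if $\ell^2<2\kappa$. The inequality in D4) is therefore sharp.

## REFERENCES

[1] A. Alotaibi, P.L. Combettes, N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, Numer. Funct. Anal. Optim. 36 (2015), 1513-1532.

[2] A.B. Bakushinskii, B.T. Polyak, On the solution of variational inequalities, Soviet Math. Dokl. 15 (1974), 1705-1710.

[3] H.H. Bauschke, R.I. Boţ, W.L. Hare, W.M. Moursi, Attouch–Théra duality revisited: paramonotonicity and operator splitting, J. Approx. Theory 164 (2012), 1065-1084.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[5] H.H. Bauschke, P.L. Combettes, S. Reich, The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005), 283-301.

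[6] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw. 34 (2019), 489-514.

[7] L.M. Briceño-Arias, P.L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, SIAM J. Optim. 21 (2011), 1230-1250.

[8] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114-126.

[9] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759-775.

[10] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[11] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. Mach. Learn. Res. 125 (2020), 1428-1451.

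[12] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[14] P.-L. Lions, Une méthode itérative de résolution d'une inéquation variationnelle, Israel J. Math. 31 (1978), 204-208.

[15] Y. Malitsky, M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023), 231-262.

[16] A. Moudafi, On the regularization of the sum of two maximal monotone operators, Nonlinear Anal. 42 (2000), 1203-1208.

[17] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46-55.

[18] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383-390.

[19] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020), 233-273.

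[20] M.T. Truong, T.T.T. Nguyen, M.T. Nguyen, Strong convergence theorems of a split common null point problem and a fixed point problem in Hilbert spaces, Appl. Set-Valued Anal. Optim. 2 (2020), 205-222.

[21] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[22] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint, arXiv:2612.09454 (2026).
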